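# Smooth Rejection Sampling: Instance-Optimal Regret in Hölder Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive rejection sampling from an $\alpha$-Hölder density on $[0,1]^d$, where regret is the number of rejections in $T$ rounds. Achddou et al. (2019) obtained near-optimal regret for $\alpha\le1$ and densities bounded away from zero. They left open both higher smoothness and densities without a lower bound. We settle both questions with a two-layer sampler that runs an optimistic, misspecified polynomial model in each bin, following the approach of Liu et al. (2021) to smooth bandits. With a lower bound on the density, the minimax regret is $\Theta(T^{1-\alpha/d})$, $\Theta(\log T)$ or $\Theta(1)$ according as $\alpha<d$, $\alpha=d$ or $\alpha>d$. Without one it is $\Theta(T^{d/(d+\alpha)})$. More generally, we determine the optimal regret at each individual target up to a constant factor, and attain it in logarithmic time per round. We also find the minimax regret for Hölder log-densities at every temperature, and show that adaptation to unknown smoothness is impossible.

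## 1 Introduction

Suppose that exact samples are needed from a density proportional to a black-box function $f$. A rejection sampler draws a point from an envelope $U\ge f$, evaluates $f$ there, and keeps the point with probability $f/U$. An adaptive sampler uses its evaluations to lower the envelope as it runs. Every rejection wastes an evaluation, so the number of rejections is a cumulative regret. The sampler faces an exploration-exploitation tradeoff: it should propose where $f$ is large, but its envelope stays loose wherever it has not looked.

Achddou et al. (2019) formulated the minimax problem and solved it up to logarithmic factors, assuming that $f$ is Hölder continuous with exponent $\alpha\le1$ and exceeds a known positive floor. Their conclusion poses two open questions: to find an optimal sampler when the derivative of the density is Hölder, and to handle densities with no floor. Their envelope is constant on bins, so proposals are uniform within a bin and smoothness beyond Lipschitz goes unused.

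Liu, Wang and Singh (2021) overcame the same obstacle for continuum-armed bandits. They treat a smooth function in a bin as a misspecified linear model in monomial features. A local algorithm acts optimistically on this model, with an allowance for its bias, and a meta-algorithm allocates rounds among the bins. We bring this idea to sampling, where an upper confidence bound serves as an envelope. The resulting rates are as follows.

| Targets | Best earlier upper bound | Minimax regret (this paper) |
|---|---|---|
| Floor, $\alpha\le1$ | $O(T^{1-\alpha/d}\log^2T)$ | $\Theta\big(\sum_{t\le T}t^{-\alpha/d}\big)$ |
| Floor, $\alpha>1$ | inherited from the other two rows | $\Theta\big(\sum_{t\le T}t^{-\alpha/d}\big)$ |
| No floor | $\tilde O\big(T^{\frac{d+2\alpha}{d+3\alpha}}\big)$ for $\alpha\le2$ | $\Theta\big(T^{\frac{d}{d+\alpha}}\big)$ for all $\alpha>0$ |

### 1.1 Related Works

**Adaptive Rejection Sampling.** Gilks and Wild (1992) introduced the method for log-concave densities on the line. Dymetman et al. (2012) and Maddison et al. (2014) refine a partition during sampling, using bounds supplied for each cell. For black-box Hölder targets, the first row of the table is due to Achddou et al. (2019), who also prove a lower bound $\Omega(T^{1-\alpha/d})$ for $\alpha\le1$. The third row is due to Erraqabi et al. (2016). Awan and Rao (2021) use piecewise constant envelopes for Hölder log-densities. Holzmüller and Bach (2025) track the dependence on temperature in a different problem, that of drawing one approximate sample from a fixed budget.

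**Local Polynomial Models in Bandits.** We take the two-layer structure and the bias allowance from Liu et al. (2021). The allowance also appears in Lattimore et al. (2020), and Wang et al. (2021) use optimistic local polynomials for pricing. With noisy rewards, one bin width suffices. Exact evaluations permit faster rates, and to reach them our bins inherit their envelopes from coarser bins.

**Interpolation from Scattered Points.** Random points can be as good as a grid when error is measured in an integral norm (Krieg and Sonnleitner, 2024). For arbitrary sequences of points and $\alpha\le1$, nearest-neighbor errors are controlled by packing (Kulkarni and Posner, 1995). Our treatment of arbitrary sequences for $\alpha>1$ uses convex sets of candidate Taylor polynomials, as in Fefferman and Klartag (2009), and a discrete Remez argument in the spirit of Yomdin (2011).

### 1.2 Our Contributions

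1. We give a sampler whose regret is bounded by an explicit functional of the target (Theorem 3), and a matching lower bound at each target (Theorem 5). The sampler does not need the horizon, the floor or the normalizing constant. The minimax rates that follow answer both questions of Achddou et al. (Corollary 6). They also close the logarithmic gap for $\alpha\le1$.
2. We bound the errors of local polynomial upper confidence bounds along an arbitrary sequence of points, with no logarithmic factor (Theorem 4). This gives the minimax regret for Hölder log-densities, uniformly in the temperature (Corollary 7).
3. We show that a sampler with any nontrivial guarantee on a rough class pays the rough rate even on infinitely differentiable targets (Theorem 9).

Section 2 states the problem. Section 3 presents the samplers and the matching bounds, Section 4 treats unknown smoothness, and Section 5 concludes. All proofs are in the appendix.

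## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$. We write $\|x\|$ for the $\ell_\infty$ norm, $|A|$ for volume, and $\|q\|_A=\sup_A|q|$.

We use the protocol of Achddou et al. (2019). In round $t$ the sampler does the following.

1. It chooses $U_t\ge0$ with $0<\int U_t<\infty$, using the past and its own randomness.
2. It draws $x_t$ from the density proportional to $U_t$ and observes $f(x_t)$.
3. It accepts $x_t$ with probability $\min\{1,f(x_t)/U_t(x_t)\}$.

The envelope $U_t$ is *valid* if $U_t\ge f$ almost everywhere. In that case, given the past and given acceptance, $x_t$ has density $f/Z$, where $Z=\int f$. Let $N(T)$ be the number of rejections in $T$ rounds. The regret is

$$R(T)=\begin{cases}N(T)&\text{if }U_1,\dots,U_T\text{ are all valid},\\ T&\text{otherwise.}\end{cases}$$

A sampler is *reliable* on a class of targets if, for each target in the class, all $T$ envelopes are valid with probability at least $3/4$. A sampler with worst-case expected regret at most $T/4$ is necessarily reliable.

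**Definition.** Let $\alpha,L>0$ and $l=\lceil\alpha\rceil-1$. The Hölder ball $\Sigma(\alpha,L)$ consists of the $l$ times continuously differentiable functions with $\|f\|_{\mathcal X}\le L$ and

$$|\partial^sf(x)-\partial^sf(y)|\le L\|x-y\|^{\alpha-l}\qquad\text{for all }|s|=l\text{ and }x,y\in\mathcal X.$$

The degree-$l$ Taylor polynomial $J_xf$ of such a function at $x$ satisfies

$$|f(y)-J_xf(y)|\le c_0L\|y-x\|^\alpha,\qquad c_0=d^l.\tag{1}$$

**Assumptions.** The sampler knows $\alpha$ and $L$, and the target satisfies one of two conditions.

- **G1 (smooth density).** $f\in\Sigma(\alpha,L)$, $f\ge0$ and $Z>0$. We call this class $\mathcal F(\alpha,L)$. Its members with $Z=1$ and $f\ge\rho$ form $\mathcal F_\rho(\alpha,L)$.
- **G2 (smooth log-density).** $f=e^g$ with $g\in\Sigma(\alpha,L)$. We call this class $\mathcal G(\alpha,L)$. Here $L$ plays the role of an inverse temperature.

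The densities of Achddou et al., with Hölder constant $H$ and floor $\rho$, lie in $\mathcal F_\rho(\alpha,1+H)$. Unless stated otherwise, constants $c,C$ and those hidden in $\asymp$ depend only on $\alpha$ and $d$.

## 3 Meta-sampler and Analysis

### 3.1 Algorithm Overview

A *bin* of level $j\ge0$ is a half-open dyadic subcube $Q$ of $\mathcal X$, with side $h_Q=2^{-j}$ and lower corner $a_Q$. It has $2^d$ children. We ignore the upper faces of $\mathcal X$, which are null. Put

$$\epsilon_Q=Lh_Q^\alpha,\qquad \bar f_Q=\frac1{|Q|}\int_Qf .$$

Let $\mathcal P$ be the space of polynomials of degree at most $l$, of dimension $D=\binom{l+d}{d}$. Let $\phi_Q(x)\in\mathbb R^D$ list the monomials of degree at most $l$ in $(x-a_Q)/h_Q$. By (1), on $Q$ the target is linear in $\phi_Q$ up to misspecification $c_0\epsilon_Q$.

Call $z_1,\dots,z_D\in Q$ *well spread* if $|\det(\phi_Q(z_1),\dots,\phi_Q(z_D))|\ge\kappa$, with $\kappa$ as in the next lemma.

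**Lemma 1.** There are constants $\kappa\in(0,1]$ and $c_1\ge1$ with the following properties for every bin $Q$.

(a) If $u\in\mathcal P$ is nonzero and nonnegative on $Q$, then $D$ independent draws from the density proportional to $u$ on $Q$ are well spread with probability at least $1/2$.

(b) If $f\in\Sigma(\alpha,L)$ and $\hat f\in\mathcal P$ interpolates $f$ at well spread points, then $\|\hat f-f\|_Q\le c_1\epsilon_Q$.

Thus proposals drawn from an optimistic polynomial already explore enough to fit the next model. We first describe the sampler inside a bin, and then the layer that controls the bins.

### 3.2 The Misspecified Polynomial Sampler

> **Algorithm 1: local sampler**
>
> **Input:** a bin $Q$ and a polynomial $u\in\mathcal P$ with $u\ge f$ on $Q$. Start with an empty buffer. On each call:
>
> 1. Draw $x$ from the density proportional to $u$ on $Q$. Observe $f(x)$ and accept with probability $f(x)/u(x)$.
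> 2. Add $(x,f(x))$ to the buffer, whether or not $x$ was accepted.
> 3. If the buffer holds $D$ well spread points, compute their interpolant $\hat f$, return $u^+=\hat f+c_1\epsilon_Q$, and stop. If it holds $D$ points that are not well spread, empty it.

**Lemma 2.** Let $K=2^{\alpha+1}c_1$. Assume G1, and that $u\neq0$ satisfies $f\le u\le f+K\epsilon_Q$ on $Q$. The expected number of rejections made by Algorithm 1 until it stops is at most

$$2DK\,\frac{\epsilon_Q}{\epsilon_Q+\bar f_Q}.$$

Its output satisfies $f\le u^+\le f+K\epsilon_{Q'}$ on each child $Q'$ of $Q$.

### 3.3 The Tree-Meta-sampler

The upper layer selects a bin in proportion to its optimistic mass.

> **Algorithm 2: Tree-Meta-sampler**
>
> **Input:** $\alpha$ and $L$. Initially the only active bin is $\mathcal X$, running Algorithm 1 with $u_{\mathcal X}\equiv L$. In each round:
>
> 1. Choose an active bin $Q$ with probability proportional to $\int_Qu_Q$.
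> 2. Call its local sampler once.
> 3. If that sampler returns $u^+$, replace $Q$ by its children. Start Algorithm 1 in each child with input $u^+$.

This follows the protocol of Section 2, with $U_t=\sum_{Q\text{ active}}u_Q\mathbf 1_Q$.

#### 3.3.1 Regret Analysis of Algorithm 2

We measure the difficulty of a target by a sum over the bins of all levels:

$$\Phi_T(f)=\sum_Q\omega_Q,\qquad \omega_Q=\frac{\epsilon_Q}{\epsilon_Q+\bar f_Q+Z/(T|Q|)}.\tag{2}$$

To interpret $\omega_Q$, note that an unvisited bin may hide a bump of height about $\epsilon_Q$. Covering the bump costs about $\epsilon_Q|Q|/Z$ rejections per round, until the bin is visited or time runs out. Level $j$ contributes at most $TL2^{-j\alpha}/Z$, so the sum is finite.

**Theorem 3.** Under G1, every envelope of Algorithm 2 is valid, and for every $T\ge1$,

$$\mathbb E R(T)\le C\min\{T,\Phi_T(f)\}.$$

Round $t$ uses one evaluation of $f$ and, in expectation, $O(\log(t+1))$ arithmetic operations and uniform random draws.

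The proof is in Appendix A.3.

### 3.4 The UCB-Meta-sampler

Under G2 with large $L$, the mass in a bin can concentrate near a point or a hypersurface. Proposals then need not be well spread. We therefore use a confidence bound that requires nothing of the design. It combines the misspecified models of all scales by allowing each observation a bias that depends on its distance from $x$:

$$V_t(x)=\max\Big\{q(x):\ q\in\mathcal P,\ \ \|q\|_{\mathcal X}\le2c_0L,\ \ |q(x_s)-g(x_s)|\le c_0L\|x_s-x\|^\alpha\ \text{ for all }s<t\Big\}.\tag{3}$$

The UCB-Meta-sampler uses the envelope $U_t=e^{V_t}$.

**Theorem 4.** Let $g\in\Sigma(\alpha,L)$ and let $x_1,\dots,x_T\in[0,1)^d$ be arbitrary. Then $V_t\ge g$ for all $t$, and the $k$-th largest of the errors $V_t(x_t)-g(x_t)$ is at most $CLk^{-\alpha/d}$. Consequently, under G2 the UCB-Meta-sampler satisfies

$$\mathbb ER(T)\le C\sum_{t=1}^T\min\{1,Lt^{-\alpha/d}\}.$$

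A volume argument applied to each bin separately would lose a logarithmic factor. The proof, in Appendix A.4, avoids this loss because most bins are first visited after many nearby bins. By then, the coarser models have already confined the local polynomial.

### 3.5 Discussion

A sampler that spends $n$ evaluations on a grid and then fixes its envelope pays about $n+Tn^{-\alpha/d}$, which is at best $T^{d/(d+\alpha)}$. The faster rates come from continuing to learn from accepted points, which cost nothing. Algorithm 2 also avoids logarithmic factors because each bin refines at its own pace, without waiting for a whole grid to be covered.

Our constants grow rapidly with $\alpha$ and $d$, and we claim no bound on the time needed to draw from $e^{V_t}$. The lower bounds below concern the protocol of Section 2, in which every proposal is evaluated.

### 3.6 Comparison with Lower Bounds

Theorem 3 cannot be improved even by a sampler designed for one particular target.

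**Theorem 5.** Let $f\in\mathcal F(\alpha,L/2)$ and $T\ge1$. Every sampler that is reliable on $\mathcal F(\alpha,L)$ satisfies

$$\mathbb E_fN(T)\ge c\min\{T,\Phi_T(f)\}.$$

The difficulty is that one evaluation visits a bin at every level, so the costs of different levels cannot simply be added. Appendix A.5 resolves this by charging only the places where the tree of visited bins branches.

By Theorems 3 and 5, such a target can be sampled indefinitely with finitely many expected rejections exactly when $\sum_Q\epsilon_Q/(\epsilon_Q+\bar f_Q)<\infty$. As an example, take $d=1$, $\alpha=2$ and $f(x)=x^\beta$. The optimal regret is $\Theta(1)$ for $\beta=1$, $\Theta(\log T)$ for $\beta=2$, and $\Theta(T^{(\beta-2)/(3\beta)})$ for $\beta>2$ (Appendix A.8).

The next result answers the two open questions. Its lower bound holds even when the sampler knows that $Z=1$.

**Corollary 6.** There is a constant $L_0(\alpha,d)$ such that the following holds for $L\ge L_0$, $0\le\rho\le1/2$ and $T\ge1$. Put $r=\max\{\rho,T^{-\alpha/(d+\alpha)}\}$. Up to factors depending only on $\alpha,d,L$, the minimax expected regret on $\mathcal F_\rho(\alpha,L)$ is

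$$\mathcal R_\alpha(\rho,T)=\begin{cases}r^{-\alpha/d}\,T^{1-\alpha/d}&\alpha<d,\\ r^{-1}\log(er^2T)&\alpha=d,\\ r^{-d/\alpha}&\alpha>d.\end{cases}$$

In particular, $\mathcal R_\alpha(0,T)=T^{d/(d+\alpha)}$. Algorithm 2 attains these rates for all $\rho$ and $T$ simultaneously.

For $\alpha=d=1$ and a fixed floor, the earlier bounds were $\Omega(1)$ and $O(\log^2T)$. The true order, $\log T$, improves both.

**Corollary 7.** For all $L>0$ and $T\ge1$, the minimax expected regret on $\mathcal G(\alpha,L)$ is $\asymp\sum_{t=1}^T\min\{1,Lt^{-\alpha/d}\}$.

Since no floor is needed, the domain may also be unbounded.

**Corollary 8.** Let $(L_k)_{k\in\mathbb Z^d}$ be positive and summable. Consider targets $f\ge0$ on $\mathbb R^d$ with $Z>0$ whose restriction to each cube $k+\mathcal X$ lies in $\Sigma(\alpha,L_k)$. Start Algorithm 2 with all these cubes active, and use $L_k$ in place of $L$ inside cube $k$. Then the regret bounds of Theorems 3 and 5 hold unchanged.

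In particular, let $L_k=L(1+\|k\|)^{-\beta}$ with $\beta>d$. For fixed $L,\beta,Z$, the regret is $O\big(T^{d/\min\{\beta,\,d+\alpha\}}\big)$, with an additional factor $\log T$ when $\beta=d+\alpha$. No reliable sampler improves this order for all targets.

## 4 Adaptation to Unknown Smoothness

In bandits, not knowing $\alpha$ leads to a tradeoff. A learner can achieve the fast rate on a smooth class while keeping sublinear, though suboptimal, regret on a rougher class (Locatelli and Carpentier, 2018; Liu et al., 2021). Rejection sampling has no such tradeoff.

**Theorem 9.** Let $0<\alpha<\alpha'$, $L\ge L_0(\alpha,d)$, $L'\ge L_0(\alpha',d)$ and $0\le\rho\le1/2$. Suppose that a sampler has expected regret at most $T/4$ throughout $\mathcal F_\rho(\alpha,L)$. Then for some $C^\infty$ density $f\in\mathcal F_\rho(\alpha',L')$,

$$\mathbb E_fR(T)\ge c\,\mathcal R_\alpha(\rho,T),$$

where $c>0$ depends only on $\alpha,d,L$.

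So if the smoothness is only known to be at least $\alpha$, running Algorithm 2 with input $\alpha$ is optimal in order. This resembles the impossibility of honest adaptive confidence intervals (Low, 1997).

## 5 Conclusion

Optimistic polynomial models in bins give rejection samplers that use all the available smoothness. For Hölder densities, the optimal regret at each target is given by (2) up to a constant factor, and this yields the minimax rate for every exponent and every floor. For Hölder log-densities, we obtained the minimax rate at every temperature.

It remains open to characterize the regret at individual targets under G2, and to decide whether the constants can be made polynomial in $d$.

## Appendix A: Proofs

We use three facts about polynomials $q\in\mathcal P$ and bins $Q\subseteq Q'$. The first two follow by rescaling $Q$ to the unit cube and using equivalence of norms on $\mathcal P$.

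- **P1.** $\|q\|_Q\le C_0|Q|^{-1}\int_Q|q|$.
- **P2.** For $x,y\in Q$, $|q(x)-q(y)|\le C_0\|q\|_Q\|x-y\|/h_Q$. Also, $\|q\|_{Q'}\le C_0(h_{Q'}/h_Q)^l\|q\|_Q$.
- **P3.** If $q\ne0$ and $\eta>0$, then $|\{x\in Q:|q(x)|\le\eta\|q\|_Q\}|\le4d\,\eta^{1/(l+1)}|Q|$.

P3 follows from the inequality of Brudnyi and Ganzburg (1973) with $k=l+1$. It states that $\|q\|_B\le(4d|B|/|A|)^k\|q\|_A$ whenever $B\subset\mathbb R^d$ is a convex body, $A\subseteq B$ has positive measure, and $\deg q\le k$.

### A.1 Proof of Lemma 1

Rescale $Q$ to the unit cube. The determinant is a nonzero polynomial in $(z_1,\dots,z_D)$, because the monomials are linearly independent. Its zero set is null, so we can fix $\kappa\in(0,1]$ such that $\{|\det|<\kappa\}$ has measure at most $C_0^{-D}/2$ in $[0,1]^{dD}$. By P1, the joint density of the draws is at most $C_0^D$. This proves (a).

For (b), write $\phi_Q(x)=\sum_i\lambda_i(x)\phi_Q(z_i)$. Every $q\in\mathcal P$ then satisfies $q(x)=\sum_i\lambda_i(x)q(z_i)$. All features lie in $[0,1]$ on $Q$, so Cramer's rule gives $|\lambda_i(x)|\le D!/\kappa$ there. Apply the identity to $\hat f-J_{a_Q}f$ and use (1):

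$$|\hat f(x)-f(x)|\le c_0\epsilon_Q\Big(1+\sum_i|\lambda_i(x)|\Big)\le c_1\epsilon_Q,\qquad c_1=c_0(1+D\cdot D!/\kappa).$$

The middle expression is the bias allowance of Liu et al. (2021), without regularization. ∎

### A.2 Proof of Lemma 2

The calls are independent and identically distributed. By Lemma 1(a), each batch of $D$ calls succeeds with probability at least $1/2$, so the expected number of calls is at most $2D$. Each call rejects with probability

$$1-\frac{\int_Qf}{\int_Qu}\le\frac{K\epsilon_Q}{K\epsilon_Q+\bar f_Q}\le\frac{K\epsilon_Q}{\epsilon_Q+\bar f_Q}.$$

Wald's identity gives the first claim. Lemma 1(b) gives $0\le u^+-f\le2c_1\epsilon_Q=K\epsilon_{Q'}$ on $Q$. ∎

### A.3 Proof of Theorem 3

At the root, $f\le L\le f+K\epsilon_{\mathcal X}$. By Lemma 2 and induction, $f\le u_Q\le f+K\epsilon_Q$ on every active bin. Hence all envelopes are valid and $\int U_t\ge Z$.

Let $N_Q$ count the rejections made by the local sampler of $Q$ in the first $T$ rounds. A bin becomes active at most once. Conditioning on the history at that moment and applying Lemma 2 gives

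$$\mathbb EN_Q\le2DK\epsilon_Q/(\epsilon_Q+\bar f_Q).$$

If $u_Q=0$, the bin is never selected and this is trivial.

In a round where $Q$ is active, the probability of selecting it and rejecting is $\int_Q(u_Q-f)/\int U_t\le K\epsilon_Q|Q|/Z$. Therefore $\mathbb EN_Q\le KT\epsilon_Q|Q|/Z$ as well. Together,

$$\mathbb EN_Q\le\frac{2DK\epsilon_Q}{\max\{\epsilon_Q+\bar f_Q,\ Z/(T|Q|)\}}\le4DK\,\omega_Q .$$

Summing over $Q$ and using $R(T)\le T$ proves the regret bound.

There are at most $1+2^dt$ active bins in round $t$. A balanced search tree with partial sums of their masses supports selection and replacement in $O(\log(t+1))$ operations. To draw from $u_Q$, apply ordinary rejection to uniform points of $Q$, with the constant bound $C_0|Q|^{-1}\int_Qu_Q$ from P1. This takes $C_0$ trials in expectation and does not evaluate $f$. Interpolation and integration in $\mathcal P$ take $O(1)$ operations. ∎

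### A.4 Proof of Theorem 4

By (1), $J_xg$ is feasible in (3), so $V_t(x)\ge g(x)$. The feasible pairs $(x,q)$ form a compact set. Hence the maximum is attained, and $V_t$ is bounded and upper semicontinuous. Put $e_t=V_t(x_t)-g(x_t)\in[0,3c_0L]$.

Fix a level $j$ and let $h=2^{-j}$. Call round $t$ *large* if $e_t>8c_0Lh^\alpha$. We show that there are at most $C2^{jd}$ large rounds.

For a bin $Q$ of level $j$, define $\mathcal B_Q=\{q\in\mathcal P:\|q\|_Q\le h^\alpha\}$ and

$$E_Q(t)=\big\{q\in\mathcal P:\ \|q\|_{\mathcal X}\le1,\ \ |q(x_s)|\le h_{Q'}^\alpha\text{ for all bins }Q'\supseteq Q\text{ and all }s<t\text{ with }x_s\in Q'\big\}.$$

The sets $E_Q(t)$ are compact, convex and symmetric, and they decrease in $t$. Since $l\le\alpha$, P2 gives

$$C_0^{-1}\mathcal B_Q\subseteq E_Q(t)\subseteq2^{j\alpha}\mathcal B_Q.\tag{4}$$

**Step 1: a large round removes volume.** Let $t$ be large with $x_t\in Q$, and let $q^*$ attain (3) at $x_t$. The polynomial $p=(q^*-J_{x_t}g)/(4c_0L)$ satisfies $\|p\|_{\mathcal X}\le1$ and $|p(x_s)|\le\|x_s-x_t\|^\alpha$ for $s<t$. So $p\in E_Q(t)$, and $p(x_t)>2h^\alpha$.

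Let $q_0$ maximize $q(x_t)$ over $E_Q(t)$, with value $w>2h^\alpha$. By convexity, $\frac34q_0+\frac14E_Q(t)\subseteq E_Q(t)$. By symmetry, every member of this subset has value at least $w/2>h^\alpha$ at $x_t$, and so lies outside $E_Q(t+1)$. Thus

$$\operatorname{vol}E_Q(t+1)\le(1-4^{-D})\operatorname{vol}E_Q(t).\tag{5}$$

**Step 2: earlier visits nearby confine the polynomial.** Let $\tau_Q$ be the time of the first visit to $Q$. For $1\le i\le j$, let $Q^{(i)}$ be the ancestor of $Q$ with side $2^ih$, and put

$$\theta_i=4d\big((1+C_0)2^{-i}\big)^{1/(l+1)}.$$

Call a visited bin $Q$ *$i$-late* if more than a fraction $\theta_i$ of the level-$j$ bins in $Q^{(i)}$ were visited before round $\tau_Q$. We claim that in this case

$$E_Q(\tau_Q)\subseteq2^{i(\alpha+1)}\mathcal B_Q.\tag{6}$$

Take $q\in E_Q(\tau_Q)$, put $m=\|q\|_{Q^{(i)}}$, and suppose that $m>2^i(2^ih)^\alpha$. At every earlier point in $Q^{(i)}$ we have $|q|\le(2^ih)^\alpha<2^{-i}m$. By P2, $|q|\le(1+C_0)2^{-i}m$ throughout each level-$j$ bin that contains such a point. By P3, these bins fill at most a fraction $\theta_i$ of $Q^{(i)}$. This contradicts lateness and proves (6).

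**Step 3: most bins are late.** For a visited bin $Q$, let $i(Q)$ be the least $i$ for which it is $i$-late, or $j$ if there is none. Then (6) holds with $i=i(Q)$, by Step 2 in the first case and by (4) in the second. Comparing volumes through (4), (5) and (6), the number $n_Q$ of large rounds in $Q$ satisfies

$$(1-4^{-D})^{n_Q}\,2^{i(Q)(\alpha+1)D}\ge C_0^{-D}.$$

Hence $n_Q\le C(1+i(Q))$.

Within an ancestor of side $2^ih$, order the visited level-$j$ bins by first visit. At most the first $\theta_i2^{id}+1$ fail to be $i$-late. So for $i\ge1$, at most $2^{jd}(\theta_i+2^{-id})$ visited bins have $i(Q)>i$. It follows that

$$\sum_Qn_Q\le C2^{jd}\Big(2+\sum_{i\ge1}(\theta_i+2^{-id})\Big)\le C_12^{jd}.$$

**Step 4: conclusion.** If $k\le C_1$, the bound on the $k$-th largest error follows from $e_t\le3c_0L$. Otherwise take the largest $j$ with $C_12^{jd}<k$. The $k$-th largest error is then at most $8c_0L2^{-j\alpha}\le CLk^{-\alpha/d}$.

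For the sampler, the rejection probability given the past and $x_t$ is $1-\exp(-e_t)\le\min\{1,e_t\}$. Sum over $t$, sort the errors on each sample path, and take expectations. ∎

### A.5 Proof of Theorem 5

All our lower bounds follow from one lemma. In it, $\omega_Q$ is defined by (2) for the given $f$.

**Lemma 10.** Let $f\ge0$ be bounded with $Z>0$, and let $\gamma\in(0,1]$. Let $\mathcal D$ be a nonempty set of bins and $\mathcal C$ the set of their children. Suppose that for each $Q\in\mathcal C$ there is a target $f_Q$ such that

- $f_Q=f$ outside $Q$, and
- $f_Q\ge f+\gamma\epsilon_Q$ on a set $A_Q\subseteq Q$ with $|A_Q|\ge\gamma|Q|$.

Then every sampler that is reliable on $\{f_Q:Q\in\mathcal C\}$ satisfies

$$\mathbb E_fN(T)\ge c\gamma^2\min\{T,S\},\qquad S=\sum_{P\in\mathcal D}\omega_P.$$

*Proof.* Run the sampler on $f$. Let $\tau_Q$ be the first round with $x_t\in Q$, or $\infty$ if there is none. For $Q\in\mathcal C$, let $H_Q$ be the event that $U_t\ge f_Q$ almost everywhere for all $t\le\min\{\tau_Q,T\}$. With shared randomness, the runs on $f$ and $f_Q$ coincide up to and including the choice of $x_{\tau_Q}$. So $H_Q$ has the same probability in both runs, and reliability gives $\mathbb P_f(H_Q)\ge3/4$.

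Write $\pi(Q)$ for the parent of $Q$, and define

$$X=\sum_{Q\in\mathcal C}\omega_Q\mathbf 1\{H_Q,\ \tau_{\pi(Q)}<\tau_Q\le T\},\qquad Y=\sum_{Q\in\mathcal C}\omega_Q\mathbf 1\{H_Q,\ \tau_Q>T\}.$$

Let $G_t=\int(U_t-f)_+$. Given the past and $U_t$, the rejection probability in round $t$ is $p_t=G_t/\int U_t$. Hence $\mathbb E_fN(T)=\mathbb E\sum_tp_t$.

**Step 1: visited bins.** Call $Q\in\mathcal C$ *exposed* in round $t$ if $\tau_{\pi(Q)}<t\le\tau_Q$ and $U_t\ge f_Q$ almost everywhere. This is determined before $x_t$ is drawn. Exposed bins are pairwise disjoint, since each is unvisited while all its proper ancestors have been visited.

For an exposed bin, put $G=\int_Q(U_t-f)_+$. Then $G\ge\gamma^2\epsilon_Q|Q|$ and $\int_QU_t\le G+\bar f_Q|Q|$, so

$$G\ge\frac{\gamma^2\epsilon_Q}{\gamma^2\epsilon_Q+\bar f_Q}\int_QU_t\ge\gamma^2\omega_Q\int_QU_t .$$

By disjointness,

$$p_t\ge\gamma^2\sum_{Q\text{ exposed}}\omega_Q\,\mathbb P(x_t\in Q\mid\text{past},U_t).$$

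Every bin counted in $X$ is exposed in the round of its first visit. Summing over $t$ therefore gives

$$\mathbb E_fN(T)\ge\gamma^2\,\mathbb EX.\tag{7}$$

**Step 2: unvisited bins.** Fix a sample path and a round $t\le T$, and let $\mathcal Y$ be the set of bins counted in $Y$. For each $Q\in\mathcal Y$, we have $U_t-f\ge\gamma\epsilon_Q$ almost everywhere on $A_Q$. The numbers $\epsilon_Q$ of the bins containing a given point form a geometric sequence with ratio $2^{-\alpha}$. Hence, almost everywhere,

$$(U_t-f)_+\ge\gamma(1-2^{-\alpha})\sum_{Q\in\mathcal Y}\epsilon_Q\mathbf 1_{A_Q}.$$

Integrating and using $\omega_Q\le T\epsilon_Q|Q|/Z$ gives $G_t/Z\ge\gamma^2(1-2^{-\alpha})Y/T$. Since $\int U_t\le Z+G_t$, we have $p_t\ge\frac12\min\{1,G_t/Z\}$. Thus

$$\mathbb E_fN(T)\ge\tfrac12\gamma^2(1-2^{-\alpha})\,\mathbb E\min\{T,Y\}.\tag{8}$$

**Step 3: every parent is charged.** For each $P\in\mathcal D$, fix two distinct children $P'$ and $P''$, and let

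$$W=\sum_{P\in\mathcal D}\omega_P\mathbf 1\{H_{P'}\cap H_{P''}\}.$$

Then $W\le S$ and $\mathbb EW\ge S/2$.

Suppose that $H_{P'}\cap H_{P''}$ occurs. If one of the two children is unvisited after $T$ rounds, it is counted in $Y$. Otherwise, the one visited later is counted in $X$. Every child $Q$ of $P$ has $\bar f_Q\le2^d\bar f_P$, and so $\omega_Q\ge2^{-\alpha-d}\omega_P$ by (2). Hence $X+Y\ge2^{-\alpha-d}W$, and

$$X+\min\{T,Y\}\ge2^{-\alpha-d}\min\{T,W\}\ge2^{-\alpha-d}\,\frac WS\min\{T,S\}.$$

Take expectations and apply (7) and (8). ∎

Fix two nonzero functions $\psi,\tilde\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$ and $\int\tilde\psi=0$. Scale them so that their sup norms, and the $(\alpha-l)$-Hölder constants on $\mathbb R^d$ of their derivatives of order $l$, are at most $1/4$. For some $\gamma_0=\gamma_0(\alpha,d)>0$, each is at least $\gamma_0$ on a set of measure at least $\gamma_0$. Put

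$$\psi_Q(x)=h_Q^\alpha\,\psi\big((x-a_Q)/h_Q\big),$$

and define $\tilde\psi_Q$ in the same way. Both vanish outside $Q$ and lie in $\Sigma(\alpha,1/4)$.

To prove Theorem 5, apply Lemma 10 with $\mathcal D$ the set of all bins, $\gamma=\gamma_0$, and $f_Q=f+L\psi_Q\in\mathcal F(\alpha,L)$. ∎

### A.6 Proofs of Corollary 6 and Theorem 9

Constants here may also depend on $L$. Define

$$m(n)=\min\{n,\ n^{1-\alpha/d}/r,\ Tn^{-\alpha/d}\},\qquad n_1=r^{-d/\alpha},\qquad n_2=rT.$$

Since $T^{-\alpha/(d+\alpha)}\le r\le1$, we have $1\le n_1\le n_2$. The three terms attain the minimum on $[1,n_1]$, $[n_1,n_2]$ and $[n_2,\infty)$ respectively.

Along $n=2^{jd}$, the values $m(n)$ grow geometrically on the first range and decay geometrically on the third. On the middle range they grow geometrically if $\alpha<d$, equal $1/r$ if $\alpha=d$, and decay geometrically if $\alpha>d$. Their sum is therefore of order $m(n_2)$, $r^{-1}\log(en_2/n_1)$ or $m(n_1)$, respectively. Also, $m$ changes by a bounded factor when $n$ changes by a factor at most $2^d$. Hence

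$$\sum_{j\ge0}m(2^{jd})\ \asymp\sum_{j\ge1:\ 2^{jd}\ge n_1}m(2^{jd})\ \asymp\ \mathcal R_\alpha(\rho,T).\tag{9}$$

The bound $m(n)\le Tn^{-\alpha/d}$ also shows that $\mathcal R_\alpha(\rho,T)\le CT$.

**Upper bound.** Let $f\in\mathcal F_\rho(\alpha,L)$ and $n=2^{jd}$. Level $j$ contributes at most $C\min\{n,n^{1-\alpha/d}/\rho,Tn^{-\alpha/d}\}$ to $\Phi_T(f)$, where $1/0=\infty$. If $r=\rho$, this is $Cm(n)$. If $r>\rho$, then $n_1=n_2$ and $m(n)=\min\{n,Tn^{-\alpha/d}\}$, so the contribution is again at most $Cm(n)$. Theorem 3 and (9) give the bound.

**Lower bound.** Fix a $C^\infty$ probability density $v$, depending only on $d$, that vanishes on $[0,1/2]^d$. Choose $L_0(\alpha,d)$ so that both $v$ and the constant $1$ lie in $\Sigma(\alpha,L_0-1)$. Put

$$b=\min\{3/4,\ 3r/2\},\qquad f=b+(1-b)v.$$

Since $\rho\le\min\{r,1/2\}$ and $r\le1$, we have $b-\rho\ge r/4$.

Let $\mathcal D$ consist of the bins in $[0,1/2)^d$ with $h_Q^\alpha\le r$. For each child $Q$ of such a bin, let $f_Q=f+\tilde\psi_Q$. This function integrates to one, lies in $\Sigma(\alpha,L)$, and is at least $b-r/4\ge\rho$. So $f$ and all the $f_Q$ belong to $\mathcal F_\rho(\alpha,L)$, and Lemma 10 applies with $\gamma=\gamma_0/L$.

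For each $j\ge1$ with $n=2^{jd}\ge n_1$, the set $\mathcal D$ has $2^{-d}n$ bins of level $j$. Each has $\bar f_Q=b\le3r/2$, and hence $\omega_Q\ge cm(n)/n$. By Lemma 10 and (9), every sampler that is reliable on $\mathcal F_\rho(\alpha,L)$ satisfies

$$\mathbb E_fR(T)\ge c\,\mathcal R_\alpha(\rho,T).\tag{10}$$

A sampler that is not reliable has worst-case regret above $T/4\ge c\mathcal R_\alpha(\rho,T)$. This proves Corollary 6.

The density $f$ in (10) is $C^\infty$ and belongs to $\mathcal F_\rho(\alpha',L')$ whenever $L'\ge L_0(\alpha',d)$. This proves Theorem 9. ∎

### A.7 Proof of Corollary 7

The upper bound is Theorem 4. The claimed rate is at most $T$, so for the lower bound we may assume that the sampler is reliable. Apply Lemma 10 to all bins, with $f\equiv1$ and $f_Q=\exp(L\psi_Q)\ge1+L\psi_Q$. It gives the bound $c\min\{T,\Phi_T(1)\}$. Grouping the rounds $t\in[2^{jd},2^{(j+1)d})$, we obtain

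$$\Phi_T(1)\ge\frac13\sum_{j:\,2^{jd}\le T}2^{jd}\min\{1,L2^{-j\alpha}\}\ge\frac{1}{3\cdot2^d}\sum_{t=1}^T\min\{1,Lt^{-\alpha/d}\}.\qquad∎$$

### A.8 Proof of Corollary 8 and the Example

Summability of $(L_k)$ makes the initial envelope integrable and $\Phi_T(f)$ finite. The regret argument in A.3 treats each bin separately. The argument in A.5 uses only that bins are nested or disjoint, and that $\epsilon_Q$ decays geometrically from parent to child. Both therefore apply to countably many roots, with bumps $L_k\psi_Q$ inside cube $k$.

Put $b_k=TL_k/Z$. The contribution of cube $k$ to $\Phi_T(f)$ is at most

$$\sum_{j\ge0}\min\{2^{jd},b_k2^{-j\alpha}\}\asymp\min\{b_k,\ b_k^{d/(d+\alpha)}\},$$

and it is of this order when $f$ vanishes on the cube. For $L_k=L(1+\|k\|)^{-\beta}$, the sum over $k$ is of order

$$T^{\frac d{d+\alpha}}\sum_{\|k\|\le T^{1/\beta}}(1+\|k\|)^{-\frac{\beta d}{d+\alpha}}\ +\ T\sum_{\|k\|>T^{1/\beta}}\|k\|^{-\beta},$$

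which gives the stated rates. For the lower bound, apply Theorem 5 to a fixed smooth target supported in one cube. ∎

For the example $f(x)=x^\beta$, fix $L$ with $f\in\Sigma(2,L/2)$, and let constants depend on $\beta$ and $L$. The $i$-th bin of side $h$ has

$$\omega_Q\asymp\min\{1,\ h^2(ih)^{-\beta},\ Th^3\}.$$

For $\beta=1$, a level contributes $O(h\log(e/h))$, which is summable over dyadic $h$. For $\beta\ge2$, a level with $Th^3\ge1$ contributes order $h^{2/\beta-1}$. A level with $Th^3<1$ contributes $O\big(h^{2/\beta-1}(Th^3)^{1-1/\beta}\big)$, which decays geometrically as $h$ decreases. Thus $\Phi_T(f)\asymp\sum_{h\ge T^{-1/3}}h^{2/\beta-1}$, summed over dyadic $h\le1$, and the stated orders follow.

## References

- Achddou, J., Lam-Weil, J., Carpentier, A. and Blanchard, G. (2019). A minimax near-optimal algorithm for adaptive rejection sampling. *ALT*. arXiv:1810.09390.
- Awan, J. and Rao, V. (2021). Privacy-aware rejection sampling. arXiv:2108.00965.
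- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7.
- Dymetman, M., Bouchard, G. and Carter, S. (2012). The OS* algorithm: a joint approach to exact optimization and sampling. arXiv:1207.0742.
- Erraqabi, A., Valko, M., Carpentier, A. and Maillard, O.-A. (2016). Pliable rejection sampling. *ICML*.
- Fefferman, C. and Klartag, B. (2009). Fitting a $C^m$-smooth function to data I. *Annals of Mathematics* 169.
- Gilks, W. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Applied Statistics* 41.
- Holzmüller, D. and Bach, F. (2025). Convergence rates for non-log-concave sampling and log-partition estimation. *JMLR* 26.
- Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis* 44.
- Kulkarni, S. and Posner, S. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory* 41.
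- Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, Y., Wang, Y. and Singh, A. (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*. arXiv:2012.06076.
- Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
- Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.
- Maddison, C., Tarlow, D. and Minka, T. (2014). A* sampling. *NeurIPS*.
- Wang, Y., Chen, B. and Simchi-Levi, D. (2021). Multimodal dynamic pricing. *Management Science* 67.
- Yomdin, Y. (2011). Remez-type inequality for discrete sets. *Israel Journal of Mathematics* 186.
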